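# Lifting Every Nontrivial Facility Location Facet to the Multiple Allocation Hub Location Polytope with One Extra Hub

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a closed formula that turns every facet of the uncapacitated facility location (UFL) polytope, other than a variable bound, into a facet of the uncapacitated multiple allocation hub location (UHL) polytope with the same commodities and at most one more hub. If there are at least three commodities and the UFL facet involves $m\ge4$ location variables, the formula gives at least $2^{\binom{m-2}{2}}$ different facets. The earlier rule of Hamacher, Labbé, Nickel and Sonneborn keeps the UFL coefficients on the one-hub routes. We determine the dimension of the face that their rule produces, and show by an example with five hubs that their lifting theorem, as stated in their report of 2000, is false. Unless P = NP, no polynomial-time rule that keeps these coefficients, the location coefficients and the right-hand side can always produce a facet on the same hub set.

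**Keywords:** integer programming, hub location, facility location, facets, lifting, computational complexity.

## 1 Introduction

In the Uncapacitated Hub Location Problem (UHL) with multiple allocation, one opens a set of hubs and sends each commodity through one or two of them, at minimum total opening and routing cost. If only one-hub routes are allowed, this is the Uncapacitated Facility Location Problem (UFL). Many facets of the UFL polytope are known (see e.g. [Cornuéjols and Thizy, 1982], [Cho et al., 1983a], [Cho et al., 1983b], [Galli et al., 2018]), and one would like to carry them over to UHL.

A rule for this purpose was proposed in [Hamacher et al., 2000]. It gives each two-hub route the larger of the coefficients of its two hubs, so we call it the *max rule*. Their Theorem 3.4 asserts that the max rule preserves facets under a condition (\*) on the coefficients, and they ask whether every UFL facet satisfies (\*). A journal version appeared as [Hamacher et al., 2004]. We have not compared its wording with that of the report, and all our references to statements are to the report.

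Later polyhedral work on UHL derives particular families of inequalities, mainly from set packing relaxations ([Marín, 2005], [Marín et al., 2006], [Landete and Peiró, 2024]). The formulation obtained from the max rule remains a benchmark for LP bounds [Fernández and Zerega, 2025]. We know of no later general theorem that transfers facets from UFL to UHL.

Our main result is such a theorem. It applies to every *nontrivial* UFL facet, meaning every facet that is not a variable bound. It needs one hub whose location coefficient is zero, and such a hub can always be added. The UFL inequality is placed on the routes through this *anchor* hub, and all other coefficients are given by a formula. Unless P = NP, the max rule cannot be repaired in polynomial time by changing only its two-hub coefficients, which is why we embed UFL differently.

Section 2 fixes the formulations. In Section 3 we prove the lifting theorem and count the facets that it yields. In Section 4 we determine exactly when the max rule gives a facet, and show that (\*) is neither sufficient nor necessary for this and is not automatic. Section 5 contains the hardness result, and Section 6 concludes.

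## 2 Integer Formulations of UHL and UFL

Let $\mathcal H$ be a set of $n\ge2$ hubs and $\mathcal K$ a set of $q\ge2$ commodities. The polytope $\mathcal P_{UHL}$ is the convex hull of the 0/1 vectors $(X,Y)$ with

$$\sum_{i,j\in\mathcal H}X_{ijk}=1\qquad\text{for all }k\in\mathcal K,\tag{1}$$

$$\sum_{i\in\mathcal H}X_{ijk}\le Y_j,\qquad \sum_{i\in\mathcal H}X_{jik}\le Y_j\qquad\text{for all }j\in\mathcal H,\ k\in\mathcal K.\tag{2}$$

The polytope $\mathcal P_{UFL}$ is the convex hull of the 0/1 vectors $(x,y)$ with $x_{jk}\le y_j$ for all $j,k$ and

$$\sum_{j\in\mathcal H}x_{jk}=1\qquad\text{for all }k\in\mathcal K.\tag{3}$$

We call these 0/1 vectors *solutions*. A solution consists of a nonempty set $S$ of open hubs and, for each commodity, a route $(i,j)\in S\times S$ (in UHL) or a hub $j\in S$ (in UFL).

We have $\dim\mathcal P_{UFL}=nq+n-q$ and $\dim\mathcal P_{UHL}=n^2q+n-q$ [Hamacher et al., 2000, Proposition 3.1 and Theorem 3.3]. Thus (3) and (1) describe the two affine hulls.

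We write inequalities for UFL as

$$\sum_{j\in\mathcal H}\sum_{k\in\mathcal K}a_{jk}x_{jk}-\sum_{j\in\mathcal H}c_jy_j\le d.\tag{4}$$

For nonempty $S\subseteq\mathcal H$ let

$$f_k(S):=\max_{j\in S}a_{jk},\qquad c(S):=\sum_{j\in S}c_j,\qquad v(S):=\sum_{k\in\mathcal K}f_k(S)-c(S).$$

Then (4) is valid if and only if $v(S)\le d$ for all nonempty $S$. A set $S$ is *tight* if $v(S)=d$. A solution is *tight* for an inequality if it satisfies it with equality. A facet of $\mathcal P_{UFL}$ is *trivial* if it is defined by some $x_{jk}\ge0$ or $y_j\le1$.

**Lemma 2.1** *Let (4) define a nontrivial facet of $\mathcal P_{UFL}$. For all $j$ and $k$ there is a tight solution with $x_{jk}=1$, there is a tight solution with $y_j=0$, and $c_j\ge0$.*

**Proof:** If one of these solutions did not exist, the facet would lie in the proper face $x_{jk}=0$ or $y_j=1$, and hence would equal it. Opening $j$ in a tight solution with $y_j=0$ shows that $c_j\ge0$. □

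## 3 Lifting facets from UFL to UHL through an anchor hub

Let $n\ge3$, let (4) define a nontrivial facet, and let $h$ be a hub with $c_h=0$. Put $N:=\mathcal H\setminus\{h\}$. We map a UFL solution to a UHL solution by opening $h$ and sending each commodity that was assigned to $j$ along $(h,j)$. We call the result its *anchored image*. Routes with a fixed first hub are used in the opposite direction, for projection, in Section 4 of [Hamacher et al., 2000].

The task is to find coefficients for the routes that avoid $h$. We do so by dividing the cost of each such route among a few commodities. We make three choices.

1. Choose an integer $r$ with $1\le r\le\min\{q-1,n-2\}$ and distinct commodities $k_0,k_1,\dots,k_r$.
2. For $s=1,\dots,r$ in turn, choose a *pivot* $p_s$ that maximizes $c_j-a_{jk_s}$ over $j\in N\setminus\{p_1,\dots,p_{s-1}\}$. Put $R:=N\setminus\{p_1,\dots,p_r\}$.
3. Colour the two-element subsets of $R$ with the colours $1,\dots,r$ so that every nonempty $T\subseteq R$ contains pairs of at most $|T|-1$ colours.

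For $r\le2$ every colouring meets the last requirement.

For $e\subseteq N$ with $1\le|e|\le2$ define

$$g_{k_0}(e):=\max\bigl(\{0\}\cup\{c_j:j\in e\cap R\}\bigr),$$

$$g_{k_s}(e):=\begin{cases}c_{p_s}&\text{if }p_s\in e,\\ \min\{c_i,c_j\}&\text{if }e=\{i,j\}\subseteq R\text{ is a pair of colour }s,\\ 0&\text{otherwise,}\end{cases}\qquad s=1,\dots,r,$$

and let $g_k(e):=0$ for all other commodities. Finally put

$$\mu_k:=\max_{j\in N}\bigl(g_k(\{j\})-a_{jk}\bigr)\qquad\text{for all }k\in\mathcal K.$$

For distinct $i,j\in N$ we say that $i$ *absorbs* $j$ if $g_k(\{i,j\})=g_k(\{i\})$ for all but at most one $k$.

**Lemma 3.1** *The numbers $g_k(e)$ have the following properties.*

*(a) $\sum_kg_k(e)=c(e)$ for every $e$.*

*(b) If $e_k\subseteq S\subseteq N$ for all $k$, then $\sum_kg_k(e_k)\le c(S)$.*

*(c) $g_k(\{i,j\})\le\mu_k+\max\{a_{ik},a_{jk}\}$ for all $i,j\in N$ and all $k$.*

*(d) If one of two distinct hubs of $N$ is a pivot, each absorbs the other. If both lie in $R$, at least one absorbs the other.*

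**Proof:** (a) For a pair in $R$, the sum is $\max\{c_i,c_j\}+\min\{c_i,c_j\}$. In all other cases each pivot $p_s\in e$ is counted by $k_s$, and the element of $e\cap R$, if there is one, is counted by $k_0$.

(b) For $\theta>0$ let $S_\theta:=\{j\in S:c_j\ge\theta\}$ and $T:=S_\theta\cap R$. A commodity $k$ with $g_k(e_k)\ge\theta$ is of one of three kinds:

- $k=k_s$ with $p_s\in S_\theta$;
- $k=k_0$, and $T\ne\emptyset$;
- $k=k_s$, where $s$ is the colour of a pair in $T$.

At most $|S_\theta\setminus R|$ commodities are of the first kind, and at most $|T|$ are of the other two kinds together. Since all $c_j$ and $g_k(e)$ are nonnegative,

$$\sum_kg_k(e_k)=\int_0^\infty|\{k:g_k(e_k)\ge\theta\}|\,d\theta\le\int_0^\infty|S_\theta|\,d\theta=c(S).$$

(c) If $g_k(\{i,j\})$ equals $g_k(\{i\})$ or $g_k(\{j\})$, the claim follows from the definition of $\mu_k$. Otherwise $k=k_s$ and $\{i,j\}\subseteq R$ is a pair of colour $s$. By the choice of $p_s$,

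$$g_k(\{i,j\})-a_{ik}\le c_i-a_{ik}\le c_{p_s}-a_{p_sk}\le\mu_k.$$

(d) Adding a pivot $p_s$ to $\{i\}$ can change only $g_{k_s}$. Adding an element of $R$ to $\{p_s\}$ can change only $g_{k_0}$. If $i,j\in R$ and $c_i\ge c_j$, adding $j$ to $\{i\}$ can change only $g_{k_s}$, where $s$ is the colour of $\{i,j\}$. □

**Theorem 3.2** *Let $n\ge3$, and let (4) define a nontrivial facet of $\mathcal P_{UFL}$ with $c_h=0$. For any choices 1–3 put*

$$A_{hjk}:=A_{jhk}:=a_{jk}+\mu_k\quad(j\in\mathcal H),\qquad A_{ijk}:=g_k(\{i,j\})\quad(i,j\in N).$$

*Then*

$$\sum_{i,j\in\mathcal H}\sum_{k\in\mathcal K}A_{ijk}X_{ijk}-\sum_{j\in N}c_jY_j-\Bigl(d+\sum_{k\in\mathcal K}\mu_k\Bigr)Y_h\le0\tag{5}$$

*defines a facet of $\mathcal P_{UHL}$. The slack of any UFL solution in (4) equals the slack of its anchored image in (5).*

**Proof:** The statement about slacks follows by substitution.

We begin with validity. Consider a UHL solution with open set $S$. If $h\notin S$, then (5) holds by Lemma 3.1(b). If $h\in S$, the route of commodity $k$ has coefficient at most $f_k(S)+\mu_k$, by the definition of $A$ and Lemma 3.1(c). The left-hand side of (5) is then at most $v(S)-d\le0$.

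By the statement about slacks, the face defined by (5) is nonempty and proper. Let

$$\sum_{i,j,k}\alpha_{ijk}X_{ijk}+\sum_j\beta_jY_j=\delta\tag{6}$$

hold on this face. We show that (6) is a linear combination of (1) and of (5) written as an equation.

*Step 1: anchored images.* Every tight solution of (4) satisfies

$$\sum_{j\in\mathcal H}\sum_k\alpha_{hjk}x_{jk}+\sum_{j\in N}\beta_jy_j=\delta-\beta_h .$$

Since (4) defines a facet, there are numbers $\lambda$ and $u_k$ with $\alpha_{hjk}=\lambda a_{jk}+u_k$ for $j\in\mathcal H$ and $\beta_j=-\lambda c_j$ for $j\in N$. Subtract from (6) $\lambda$ times (5) and, for each $k$, $u_k-\lambda\mu_k$ times the $k$-th equation of (1). We may therefore assume that

$$\alpha_{hjk}=0\quad(j\in\mathcal H,\ k\in\mathcal K),\qquad\beta_j=0\quad(j\in N).$$

Any tight anchored image now gives $\beta_h=\delta$. It remains to show that all coefficients of (6) vanish.

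*Step 2: changing one route while $h$ is open.* Fix $j\in N$ and $k$. By Lemma 2.1 some tight anchored image sends $k$ along $(h,j)$. Sending $k$ along $(j,h)$ instead keeps the solution tight, so $\alpha_{jhk}=0$.

If $j$ attains the maximum in the definition of $\mu_k$, then $A_{jjk}=A_{hjk}$, and we may also send $k$ along $(j,j)$. Hence for every $k$ there is a $j\in N$ with $\alpha_{jjk}=0$.

*Step 3: solutions in which $h$ is closed.* For $i,j\in N$, possibly equal, let $P_{ij}$ be the solution that opens $\{i,j\}$ and sends all commodities along $(i,j)$. It is tight by Lemma 3.1(a). Therefore

$$\sum_k\alpha_{ijk}=\delta\qquad\text{for all }i,j\in N.\tag{7}$$

Suppose that $i$ absorbs $j$. For all but at most one $k$, moving $k$ to the route $(i,i)$ keeps $P_{ij}$ tight, so $\alpha_{ijk}=\alpha_{iik}$. Comparing (7) for $(i,j)$ and $(i,i)$ gives the same equality for the remaining $k$. The argument also applies to $P_{ji}$. Thus

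$$\alpha_{ijk}=\alpha_{jik}=\alpha_{iik}\qquad\text{for all }k,\text{ whenever }i\text{ absorbs }j.\tag{8}$$

By Lemma 3.1(d), the pivot $p_1$ and any other hub of $N$ absorb each other. So $\alpha_{iik}$ does not depend on $i\in N$, and by Step 2 it is zero. Of any two hubs of $N$ one absorbs the other, so (8) gives $\alpha_{ijk}=0$ for all $i,j\in N$. Finally (7) gives $\delta=0$, and hence $\beta_h=0$. □

The hypothesis $c_h=0$ can always be met by adding a hub. This is an elementary lifting within UFL, in the spirit of [Cho et al., 1983b].

**Lemma 3.3** *Let (4) define a nontrivial facet of $\mathcal P_{UFL}$, with $n\ge2$. Add a new hub $h$ with $c_h:=0$ and $a_{hk}:=\min_{j\in\mathcal H}a_{jk}$. The extended inequality defines a nontrivial facet of the UFL polytope on $\mathcal H\cup\{h\}$.*

**Proof:** By (3) we may assume that $\min_ja_{jk}=0$ for all $k$. The given facet has dimension $nq+n-q-1\ge n$, so it contains more than $n$ solutions. Only $n$ solutions open a single hub. Hence there is a tight set $S$ with $|S|\ge2$. For $j\in S$, nonnegativity of $a$ gives

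$$d=v(S)\le v(S\setminus\{j\})+v(\{j\})\le2d,$$

so $d\ge0$. As $v(\{h\})=0$ and $v(T\cup\{h\})=v(T)$ for nonempty $T\subseteq\mathcal H$, the extended inequality is valid.

The dimension of the polytope grows by $q+1$. We obtain one new tight solution by opening $h$ in an old one. For each $k$ we obtain another as follows. By Lemma 2.1, some old tight solution assigns $k$ to a hub $j$ with $a_{jk}=0$. Open $h$ and move $k$ to it.

Each of these $q+1$ solutions has a nonzero coordinate that vanishes in all earlier ones, so the face, which is still proper, is a facet. It lies in none of the faces $x_{jk}=0$ and $y_j=1$, so it is nontrivial. □

**Theorem 3.4** *Let (4) define any nontrivial facet of $\mathcal P_{UFL}$ with $n\ge2$ hubs and $q\ge2$ commodities.*

*(a) Lemma 3.3 and formula (5) give, in $O(n^2q)$ arithmetic operations, a facet of the UHL polytope with $n+1$ hubs and $q$ commodities. Different UFL facets give different UHL facets.*

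*(b) If $q\ge3$ and $m\ge4$ of the coefficients $c_j$ are nonzero, they give at least $2^{\binom{m-2}{2}}$ different facets.*

**Proof:** (a) Apply Theorem 3.2, for instance with $r=1$. The UFL facet can be recovered from the UHL facet, because its solutions are those whose anchored images are tight.

(b) Take $r=2$, and fix $k_0,k_1,k_2$ and the pivots. At least $m-2$ hubs of $R$ have $c_j>0$, and the pairs among them may be coloured freely. Suppose that two colourings give the same facet. The two inequalities then differ by a positive factor and a combination of (1). The coefficients of the $Y_j$ force the factor to be 1, and those of the $X_{hhk}$ force the combination to be zero. So the colourings agree on every pair with $\min\{c_i,c_j\}>0$. □

As an example take $n=q=3$ and the facet $\sum_{j\ne k}x_{jk}-\sum_jy_j\le1$. Add $h$ and choose $r=1$, $k_0=2$ and $k_1=1$. Then $p_1=1$ and $\mu=(1,1,0)$. Inequality (5) reads $\sum A_{ijk}X_{ijk}\le3Y_h+Y_1+Y_2+Y_3$, with the coefficients of Table 1.

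| hubs on the route | $h$ | $h,1$ | $h,2$ | $h,3$ | $1$ | $2$ | $3$ | $1,2$ | $1,3$ | $2,3$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $k=1$ | 1 | 1 | 2 | 2 | 1 | 0 | 0 | 1 | 1 | 1 |
| $k=2$ | 1 | 2 | 1 | 2 | 0 | 1 | 1 | 1 | 1 | 1 |
| $k=3$ | 0 | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

Table 1: A facet of $\mathcal P_{UHL}$ with four hubs and three commodities

The UFL facet in this example belongs to a class that we use repeatedly. For each $k$ let $B_k$ be a nonempty proper subset of $\mathcal H$. A *cover* is a set that meets every $B_k$. Let $\tau$ be the minimum size of a cover, and assume $\tau\ge2$. The *covering inequality* is

$$\sum_{k\in\mathcal K}\sum_{j\in B_k}x_{jk}-\sum_{j\in\mathcal H}y_j\le q-\tau.\tag{9}$$

A set is *$k$-critical* if it has $\tau-1$ elements and meets every $B_l$ except $B_k$. Minimum covers and $k$-critical sets are tight. Facets with 0/1 coefficients were characterized in [Cho et al., 1983b]. We include a proof of the sufficient condition that we need.

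**Lemma 3.5** *Inequality (9) is valid. It defines a nontrivial facet of $\mathcal P_{UFL}$ if*

*(i) for every $k$, each $j\notin B_k$ lies in a $k$-critical set, and*

*(ii) the graph on $\mathcal H$ that joins two hubs whenever they lie in a common $B_k$ and in a common tight set is connected.*

**Proof:** If $S$ misses $u$ of the sets $B_k$, then $|S|+u\ge\tau$. This is validity.

Let $\alpha x+\beta y=\delta$ hold on the face. Take $j\notin B_k$ and $i\in B_k$. By (i), some tight solution opens a $k$-critical set and assigns $k$ to $j$. Opening $i$ and moving $k$ to it preserves tightness, so $\alpha_{jk}=\alpha_{ik}+\beta_i$. Using (3), we may thus assume that $\alpha_{jk}=0$ for $j\notin B_k$ and $\alpha_{ik}=-\beta_i$ for $i\in B_k$.

If $i,j\in B_k$ lie in a common tight set, then $k$ may be assigned to either, so $\beta_i=\beta_j$. By (ii), $\beta$ is constant, and the equation is a multiple of (9). Since every $y_j$ has a nonzero coefficient in (9), the face is proper and is not a trivial facet. □

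For fixed $q\ge3$ and large $n$, a single UFL facet already yields more UHL facets than the UFL polytope has facets.

**Corollary 3.6** *Let $n\ge q\ge3$ and $n\ge4$. One UFL facet yields at least $2^{\binom{n-2}{2}}$ facets of the UHL polytope with $n+1$ hubs and $q$ commodities. The UFL polytope with $n+1$ hubs and $q$ commodities has only $2^{O(q^2n\log n)}$ facets, so the max rule yields at most that many.*

**Proof:** Partition $n$ hubs into $q$ nonempty parts, and let $B_k$ be the complement of the $k$-th part. Then $\tau=2$, and every singleton in the $k$-th part is $k$-critical. Two hubs from different parts form a minimum cover and lie in a common $B_k$. So Lemma 3.5 and Theorem 3.4(b) apply, with $m=n$.

For the upper bound, consider a nontrivial UFL facet on $n+1$ hubs and let $Z:=\{j:c_j=0\}$. In a tight solution, every unused open hub lies in $Z$. The affine hull of the facet is therefore generated by the directions $y_j$ with $j\in Z$ and by at most $(n+1)(q+1)$ solutions that open only the hubs they use. There are $2^{n+1}$ choices for $Z$ and $(n+1)^q$ choices for each such solution. There are at most $(n+1)(q+1)$ trivial facets. □

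## 4 Lifting facets from UFL to UHL by the max rule

The max rule turns (4) into

$$\sum_{i,j\in\mathcal H}\sum_{k\in\mathcal K}\max\{a_{ik},a_{jk}\}X_{ijk}-\sum_{j\in\mathcal H}c_jY_j\le d.\tag{10}$$

In our notation, Theorem 3.4 of [Hamacher et al., 2000] states that (10) defines a facet whenever (4) defines a facet other than a nonnegativity constraint and

$$\text{for all }i\ne j\text{ there is a }k\text{ with }-c_j\ge\min\{a_{ik}-a_{jk},0\}.\tag{$*$}$$

We require (\*) for both orders of $i$ and $j$, which is the stronger reading. The case $i=j$ must be left out, since it would exclude their own application to $x_{jk}\le y_j$.

Call a triple $(i,j,k)$ with $i\ne j$ *blocked* if no tight set $S\supseteq\{i,j\}$ has $f_k(S)=\max\{a_{ik},a_{jk}\}$.

**Theorem 4.1** *Let (4) define a facet of $\mathcal P_{UFL}$, and let $\mathcal D$ be the set of blocked triples. Then (10) defines a face of $\mathcal P_{UHL}$ of dimension $\dim\mathcal P_{UHL}-1-|\mathcal D|$. In particular, it defines a facet if and only if no triple is blocked.*

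**Proof:** In a solution with open set $S$, the route of commodity $k$ has coefficient at most $f_k(S)$. Hence (10) is valid, as shown in [Hamacher et al., 2000]. Equality holds exactly if $S$ is tight and every route attains this bound. So $X_{ijk}=0$ on the face for all $(i,j,k)\in\mathcal D$.

These $|\mathcal D|$ equations, the equations (1) and equality in (10) are linearly independent. Indeed, on the coordinates $X_{jjk}$ and $Y_j$ the last two reduce to (3) and (4), which are independent. This proves the upper bound on the dimension.

For the lower bound, take $nq+n-q$ affinely independent tight solutions of (4), and replace each assignment to $j$ by the route $(j,j)$. For each unblocked triple $(i,j,k)$ with $i\neq j$, add the following solution. It opens a tight set $S$ as in the definition, sends $k$ along $(i,j)$, and sends every other commodity along a one-hub route in $S$ with largest coefficient. This solution is tight, and it is the only one in our list with $X_{ijk}=1$. We obtain $n^2q+n-q-|\mathcal D|$ affinely independent points. □

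No triple is blocked if all two-element sets are tight. This is the case for $x_{jk}\le y_j$ and for $\sum_j(y_j+x_{jk(j)})\ge2$ with distinct commodities $k(j)$. For $y_j\le1$ the tight set $\mathcal H$ serves all triples. So the applications of the max rule in Corollaries 3.5 and 3.7 of [Hamacher et al., 2000], and the formulation built on them, are correct. The general statement is not.

**Proposition 4.2** *(a) For $n=q=5$ there is a nontrivial UFL facet that satisfies (\*) and for which (10) does not define a facet.*

*(b) For $n=4$ and $q=6$ there is a nontrivial UFL facet that violates (\*) and for which (10) defines a facet.*

**Proof:** (a) Consider (9) for the following sets, written without braces.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $B_k$ | 45 | 35 | 12 | 234 | 134 |
| $k$-critical sets | 13, 23 | 14, 24 | 34, 35, 45 | 15 | 25 |

The nine pairs in the last row miss exactly the set above them, and the tenth pair 12 misses $B_1$ and $B_2$. As 125 is a cover, $\tau=3$. The table shows condition (i) of Lemma 3.5, and the edges 13, 23, 34 and 35 show (ii). So (9), with right-hand side 2, defines a nontrivial facet.

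For a covering inequality, (\*) says that for all $i\ne j$ some $B_k$ contains $j$ but not $i$. For $j=1,\dots,5$ the sets $\{k:j\in B_k\}$ are 35, 34, 245, 145 and 12. None contains another, so (\*) holds.

The only sets that contain hubs 1 and 2 and miss $B_1$ are 12 and 123. Both have $v(S)=1<2$. So $(1,2,1)$ is blocked, and (10) does not define a facet. In fact (10) remains valid when $X_{121}+X_{211}$ is added to its left-hand side.

(b) Let $B_1,\dots,B_6$ be the pairs of four hubs. Consider the following inequality, which is of the type studied in [Galli et al., 2018]:

$$\sum_k\sum_{j\in B_k}x_{jk}-2\sum_jy_j\le1.$$

Sets of size $1,2,3,4$ have $v(S)=1,1,0,-2$, so it is valid. Let $\alpha x+\beta y=\delta$ hold on its face. Both $B_k$ and its complement are tight. So by (3) we may assume that $\alpha_{jk}$ is zero outside $B_k$ and equals some $\gamma_k$ on $B_k$.

The singletons give $\beta_j+\sum_{k:j\in B_k}\gamma_k=\delta$. The open set $B_k$ then gives $2\delta-\gamma_k=\delta$. Thus $\gamma_k=\delta$ and $\beta_j=-2\delta$, and the inequality defines a facet. It is nontrivial because all $y_j$ occur. All pairs are tight, so (10) defines a facet. Condition (\*) fails because $c_j=2$ and $a_{ik}-a_{jk}\ge-1$. □

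Part (b) answers the question about (\*) in Section 6 of [Hamacher et al., 2000]. The gap exposed by part (a) lies in case (b) of their proof. A tight point is chosen there to send one commodity through a given hub, and is then used as if it sent a second commodity through that hub as well.

## 5 Computational Complexity

A *diagonal lifting* of a UFL facet (4) is a facet-defining inequality for $\mathcal P_{UHL}$, on the same hubs and commodities, with coefficients $a_{jk}$ on $X_{jjk}$ and $-c_j$ on $Y_j$ and with right-hand side $d$. Sequential lifting [Wolsey, 1976] always produces one, but it solves an optimization problem for each coefficient. We show that finding a diagonal lifting is hard even though the input is known to define a facet.

A *witness* of a clause in a CNF formula is a truth assignment that violates this clause and no other. The next construction adapts the selector variables used for minimal unsatisfiability in [Papadimitriou and Wolfe, 1988].

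**Lemma 5.1** *From a 3-SAT instance $\varphi$ one can construct in polynomial time a CNF formula $\Phi$, with a distinguished variable $t$ and at most four literals per clause, such that*

*(a) $\Phi$ is unsatisfiable, and every clause has a witness;*

*(b) $\varphi$ is satisfiable if and only if every clause that does not contain $\neg t$ has a witness with $t$ false.*

**Proof:** We may assume that $\varphi$ has clauses $C_1,\dots,C_L$ with $L\ge2$, each on three distinct variables. Introduce variables $t$ and $s=(s_1,\dots,s_L)$. Let $W\subseteq\{0,1\}^L$ consist of the unit vectors $e_1,\dots,e_L$ and the all-ones vector $\mathbf 1$.

Let $U$ be the set of binary words of length at most $L$ that are not prefixes of a member of $W$, but become one when their last letter is deleted. Then $|U|\le L(L+1)$. Every $s\notin W$ begins with exactly one word of $U$, and no $s\in W$ begins with one. Each of the following conditions is a single clause:

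- (A) $C_i\vee t\vee\neg s_i$, for every $i$;
- (B) $\neg\ell\vee[s\ne e_i]$, for every $i$ and every literal $\ell$ of $C_i\vee t$;
- (C) $[s\text{ does not begin with }u]$, for every $u\in U$;
- (D) $[s\ne\mathbf 1]$.

An assignment with $s\notin W$ violates a clause (C), one with $s=\mathbf 1$ violates (D), and one with $s=e_i$ violates a clause (A) or (B). So the formula is unsatisfiable.

For a witness of (A), set $s=e_i$ and make all literals of $C_i\vee t$ false. For a witness of (B), set $s=e_i$ and make $\ell$ the only true literal of $C_i\vee t$. In these witnesses $t$ is false unless the clause contains $\neg t$.

For a witness of (C) or (D), choose $s$ to violate the clause, and satisfy all $C_i\vee t$. This is always possible with $t$ true, and it is possible with $t$ false if $\varphi$ is satisfiable. Conversely, a witness of (D) with $t$ false satisfies all clauses (A) with $s=\mathbf 1$, and so it satisfies $\varphi$. Thus (a) and (b) hold.

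It remains to shorten the clauses. Suppose that a clause $E$ has at least four literals other than $\neg t$. Write $E=E'\vee E''\vee T$, where $E'$ consists of two of these literals, $E''$ consists of the rest, and $T$ is $\neg t$ or empty. With a new variable $z$, replace $E$ by

$$E'\vee z\vee T\qquad\text{and}\qquad E''\vee\neg z\vee T.$$

An assignment extends to one satisfying both new clauses if and only if it satisfies $E$. If it violates $E$, the choice of $z$ makes either new clause the only violated one of the two. So the witnesses of each new clause restrict exactly to the witnesses of $E$, and those of every other clause restrict exactly to its old witnesses. Hence (a) and (b) are preserved. Polynomially many such steps give $\Phi$. □

**Theorem 5.2** *It is NP-hard to decide whether (10) defines a facet of $\mathcal P_{UHL}$. This holds even for covering inequalities that define nontrivial facets of $\mathcal P_{UFL}$, satisfy (\*), and have $|B_k|\le5$ for all $k$.*

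**Proof:** Let $\Phi$ be as in Lemma 5.1, and let $\nu$ be the number of variables that occur in it. For each variable create a *group* of hubs, consisting of three copies of each of its two literals. As the only exception, the positive literal $t$ gets just two copies, $t'$ and $t''$. Add one further hub $w$. The sets $B_k$ are

- all pairs of hubs within a group (*pair sets*);
- for each clause, all sets that consist of $w$ and one copy of the negation of each literal of the clause (*clause sets*).

Each clause gives at most $3^4$ sets, so the construction is polynomial.

*The covering number.* A set that contains no $B_k$ has at most one hub in each group. It cannot have both $w$ and a hub in every group, since these hubs would encode an assignment, and every assignment violates a clause. On the other hand, a set consisting of one hub from each group contains no $B_k$. Taking complements gives $\tau=n-\nu$. It also shows that any two hubs lie in a common minimum cover.

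*Critical sets.* The $k$-critical sets are the complements of the sets of size $\nu+1$ that contain $B_k$ and no other $B_l$. Let $J$ be a set of at most two hubs that is disjoint from $B_k$. We claim that $J$ lies in a $k$-critical set, with one possible exception: if $B_k$ is a clause set and $J=\{t',t''\}$, then $J$ lies in a $k$-critical set if and only if the clause has a witness with $t$ false.

If $B_k$ is a pair set, add to it one hub outside $J$ from every other group, and take the complement.

If $B_k$ is a clause set, take a witness of the clause. For every variable outside the clause, add to $B_k$ a copy of its true literal. The complement of the resulting set is $k$-critical. The copies can be chosen outside $J$ unless $J=\{t',t''\}$ and $t$ is true in the witness.

Conversely, consider a set of size $\nu+1$ that contains the clause set $B_k$ and no other $B_l$. It consists of $w$ and one hub from each group, and so it encodes a witness of the clause. If it avoids $t'$ and $t''$, then $t$ is false. This proves the claim.

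*The UFL facet.* The claim with $|J|=1$ is condition (i) of Lemma 3.5. In the graph of condition (ii), every group is a clique and contains a neighbour of $w$. So (9) defines a nontrivial facet.

Let $i\ne j$. If $j\ne w$, some pair set contains $j$ but not $i$. If $j=w$, some clause set does. Thus (\*) holds.

*Blocked triples.* If $\{i,j\}$ meets $B_k$, a minimum cover containing $i$ and $j$ shows that $(i,j,k)$ is not blocked. Otherwise the triple is unblocked if and only if some tight set $S\supseteq\{i,j\}$ misses $B_k$.

Such an $S$ extends to a $k$-critical set. Indeed, no other $B_l$ is contained in $B_k$, because a $k$-critical set exists. Suppose that $S$ misses $u$ sets, so that $|S|+u=\tau$. Add to $S$ an element of $B_l\setminus B_k$ for each of the $u-1$ other missed sets. The result misses only $B_k$ and has at most $\tau-1$ elements, hence exactly $\tau-1$.

By the claim, a blocked triple therefore exists if and only if some clause set avoids $t'$ and $t''$ while its clause has no witness with $t$ false. A clause set avoids $t'$ and $t''$ exactly if its clause does not contain $\neg t$. By Lemma 5.1(b) and Theorem 4.1, inequality (10) defines a facet if and only if $\varphi$ is satisfiable. □

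**Corollary 5.3** *Unless P = NP, no polynomial-time algorithm computes a diagonal lifting of every nontrivial UFL facet. This remains true for facets that have a hub $h$ with $c_h=0$.*

**Proof:** Suppose that (10) defines a facet $\mathcal F$. We show that it is then the only diagonal lifting. No triple is blocked, so the proof of Theorem 4.1 gives, for all $i\ne j$ and all $k$, a solution in $\mathcal F$ whose only two-hub route is $(i,j)$, used by $k$. Hence in any diagonal lifting the coefficient of $X_{ijk}$ is at most $\max\{a_{ik},a_{jk}\}$. If one coefficient were smaller, the face of the lifting would lie in $\mathcal F\cap\{X_{ijk}=0\}$. This is a proper face of $\mathcal F$, which is a contradiction.

Consequently (10) defines a facet if and only if it equals the output of the algorithm, and Theorem 5.2 applies.

For the last statement, add a hub $h$ as in Lemma 3.3. Adding $h$ to a nonempty set changes neither $v$ nor any $f_k$. So the blocked triples among the old hubs stay the same, and by Lemma 2.1 no triple involving $h$ is blocked. □

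## 6 Conclusions

Every nontrivial UFL facet yields UHL facets by an explicit formula, after at most one hub has been added. With at least three commodities, the number of facets obtained is exponential in the square of the number of location variables involved. For nontrivial facets with a zero location coefficient the two embeddings can be compared on the same polytopes. Lifting through the anchor takes a number of operations linear in the number of UHL variables, whereas diagonal lifting is NP-hard. The max rule remains valid in all cases, and Theorem 4.1 says exactly when it gives a facet.

We have not tested the inequalities (5) computationally. Their separation, including the choice of anchor and colouring for a given fractional point, is left open.
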